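\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ex}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ll}{\mathcal L}
\newcommand{\dl}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}

\begin{document}
\title{The Limits of Markov Chain Approximations of Non-Zero-Sum Games
for Regime-Switching Jump-Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
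\maketitle

\begin{abstract}
In stochastic control, every locally consistent Markov chain approximation
converges to the value function. This work determines what replaces that
theorem in non-zero-sum games solved by backward induction in pure stage
equilibria. We treat $N$-player regime-switching jump diffusions with compact
action sets, bounded Lipschitz coefficients, bounded uniformly continuous
payoffs and finite jump activity. Drift, volatility and jump sizes may all be
controlled. A bounded uniformly continuous function is a uniform limit of
computed values, for some locally consistent chain and some uniform
approximation of the terminal payoff, if and only if it has the right terminal
value and satisfies two families of viscosity inequalities. These express
individual rationality and feasibility. On a torus, a single sequence of chains
has all such functions as limit points, with no perturbation of the data, for a
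residual set of continuous terminal payoffs.

Wrong limits also occur for the standard upwind chain. In an explicit
reinsurance game, for a residual set of $C^r$ utilities near the exponential
one, there is a subsequence of grids on which all stage equilibria are unique
and the values converge to a collusive payoff. This limit does not solve the
Hamilton--Jacobi--Isaacs system. A second example shows the same effect in a
game with a unique equilibrium and a smooth value.

\vskip 0.2in\noindent{\bf Key Words.} Non-zero-sum game, Markov chain
approximation, local consistency, reinsurance, regime switching.
\end{abstract}

\section{Introduction}

Insurers that are judged against their competitors choose investment and
reinsurance strategically. \cite{BSYY} modelled this as a non-zero-sum
stochastic differential game and solved it for exponential utilities. Explicit
solutions are rare for other utilities, so equilibria have to be computed.

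The usual tool is the Markov chain approximation method of \cite{KD}. The
state is replaced by a chain whose steps have the correct local
characteristics. For a single controller this property, called local
consistency, ensures convergence. \cite{BCJY} applied the method to investment
and reinsurance games with jumps and regime switching. They compute a Nash
equilibrium of a one-step game at each node, backward in time. In their
Theorem~4.5 they argue from local consistency that the resulting values
converge to those of the continuous game.

Earlier results do not settle whether such an argument can work.
\cite{K07} related approximate equilibrium values of the chain and of the
diffusion when the controls are separated. For deterministic games, \cite{FGN}
obtained approximate equilibria from discrete ones under additional
hypotheses, and \cite{Av17} obtained approximate correlated equilibria from
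auxiliary stochastic games. On the other hand, \cite{BS04} showed that
first-order Nash systems can be ill posed, and \cite{CCF} observed iterations
that fail to converge. In economics, \cite{FL} and \cite{SS} showed that the
limits of history-dependent equilibria and contracts depend on how a Brownian
signal is discretized. To our knowledge, the possible limits of backward
induction, whose strategies depend only on the current node, have not been
identified.

This paper makes three contributions.

First, we identify these limits among bounded uniformly continuous functions,
for bounded data and uniformly approximated terminal payoffs
(Theorem~\ref{main}). Local consistency forces individual rationality and
feasibility, and nothing else. Every function with these two properties is
obtained from the ordinary Euler step on a uniform grid, by a suitable choice
of interpolation nodes. The limit does not depend on which stage equilibria
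are selected, so no selection rule can remove the effect.

Second, on a torus the payoffs need not be perturbed. One sequence of chains
realizes the whole limit set for a residual set of continuous terminal payoffs
(Theorem~\ref{generic}).

Third, the effect is not confined to chains built for the purpose. We take a
reinsurance game of the type studied by \cite{BCJY}, without a risky asset and
with a small net premium rate at equilibrium. For generic utilities near the
exponential one, the upwind chain converges along a subsequence to an explicit
collusive payoff (Theorem~\ref{ins}). The same happens in a diffusion game
with a unique equilibrium (Theorem~\ref{toy}).

Several ideas are borrowed. Conditions of individual rationality and
feasibility describe equilibrium payoffs of differential games in \cite{BCR}
and \cite{Av15}. Punishing the latest deviator comes from \cite{FM} and
\cite{Ab}, and combining small fines with iterated dominance comes from
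\cite{AM}. The use of accurate approximate solutions in Section~\ref{sec:ex}
follows \cite{St} and \cite{Gr}.

Section~\ref{sec:form} formulates the game, and Section~\ref{sec:alg}
describes the algorithm. Section~\ref{sec:lim} characterizes its limits.
Section~\ref{sec:ex} treats the upwind chain, and Section~\ref{sec:rem}
contains closing remarks.

\section{Formulation}\label{sec:form}

\subsection{The Game}

Let $\M$ be a finite set of regimes with generator $Q=(q_{ij})$. The state
space is $E=\rr^d\times\M$ or $E=(\rr/\zz)^d\times\M$. A state $x\in E$
includes its regime. Translations and derivatives act on the continuous
component.

Player $k\in\{1,\dots,N\}$ chooses $u_k\in\U_k$. Under the profile
$u\in\U=\prod_k\U_k$, the state has generator
\[
\Ll^u\psi(x)=\tfrac12{\rm tr}(\sigma\sigma'D^2\psi)+b\cdot D\psi
+\int[\psi(x+q(t,x,u,\rho))-\psi(x)]\,\Pi(d\rho)+Q\psi(x),
\]
where $b=b(t,x,u)$ and $\sigma=\sigma(t,x,u)$. Player $k$ maximizes
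\[
\ex\Big[\int_t^Tf^k(s,X(s),u(s))\,ds+g^k(X(T))\Big].
\]
Sections~\ref{sec:form}--\ref{sec:lim} use the following assumption.

\medskip\noindent{\bf (A)} The sets $\U_k$ and the space of marks $\rho$ are
compact metric spaces, and $\Pi$ is finite. The functions $b,\sigma,q,f,g$ are
bounded and uniformly continuous. The functions $b,\sigma,q$ are Lipschitz in
$x$, uniformly in the other variables.

\medskip
The diffusion may be degenerate. After truncation of the coefficients and
utilities, this setting includes investment with proportional or
excess-of-loss reinsurance. Vectors in $\rr^N$ carry the maximum norm, and $K$
is a constant that may change from line to line.

\subsection{Individual Rationality and Feasibility}

The Hamilton--Jacobi--Isaacs (HJI) system asks for $V=(V^1,\dots,V^N)$ and
$u^*(t,x)$ such that $V(T,\cdot)=g$ and
\begin{equation}\label{hji}
-\partial_tV^k=\Ll^{u^*}V^k+f^k(u^*)
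=\max_{u_k}\big\{\Ll^{u_k,u^*_{-k}}V^k+f^k(u_k,u^*_{-k})\big\}.
\end{equation}
The next definition keeps only two consequences of \eqref{hji}.

\begin{defn}
$\V(g)$ is the set of bounded uniformly continuous $V:[0,T]\times E\to\rr^N$
with $V(T,\cdot)=g$ that satisfy, in the viscosity sense,
\begin{align}
\partial_tV^k+\min_{u_{-k}}\max_{u_k}\{\Ll^uV^k+f^k\}&\le0
&&\text{for every }k,\tag{IR}\\
\partial_t(\lambda\cdot V)+\max_u\{\Ll^u(\lambda\cdot V)+\lambda\cdot f\}&\ge0
&&\text{for every }\lambda\in\rr^N.\tag{F}
\end{align}
\end{defn}

Thus (IR) holds with $\psi\in C_b^\infty$ in place of $V^k$ at every global
minimum of $V^k-\psi$ with $t<T$. Condition (F) is tested in the same way at
maxima. For smooth $V$, the two conditions say that $-\partial_tV$ lies in the
convex hull of $\{\Ll^uV+f:u\in\U\}$ and gives each player at least the
min-max level.

\section{Numerical Algorithm}\label{sec:alg}

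\subsection{Backward Induction}

An approximating chain has a time step $\dl=\dl(h)\to0$ that divides $T$, and
a discrete state space $S_h\subset E$ whose mesh tends to zero. Its transition
operator at time $t$ under the profile $u$ is $P_t^u$. Continuity in $u$ is
not required; it is automatic for finite action sets.

\begin{defn}
The chain is \emph{locally consistent} if
\begin{equation}\label{lc}
\big|\dl^{-1}(P_t^u\psi-\psi)-\Ll^u\psi\big|\le o(1)\|\psi\|_{C^3}
\quad\text{on }S_h,
\end{equation}
where $o(1)\to0$ as $h\to0$, uniformly in $t$, $u$ and $\psi$.
\end{defn}

Backward induction starts from $V^h(T,\cdot)=g^h$. At the node $(t,x)$ it
considers the stage game with payoff vector
\begin{equation}\label{stage}
u\longmapsto\dl f(t,x,u)+P_t^uV^h(t+\dl,\cdot)(x).
\end{equation}
It selects a pure Nash equilibrium of this game and sets $V^h(t,x)$ equal to
its payoff. We call any resulting $V^h$ a \emph{computed value}. We say that
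backward induction \emph{succeeds} if every stage game has a pure equilibrium,
whichever equilibria were selected at later times.

\subsection{Interpolation Chains}

Let $1/h$, $T/\dl$ and $M$ be powers of two with $Mh\le\sqrt\dl\le1$, and let
$S_h$ be the uniform grid of mesh $h$. It is the disjoint union of $M^d$
translates of the grid of mesh $Mh$. We call these \emph{subgrids}.

A step of an \emph{interpolation chain} from $x$ has three parts.
\begin{enumerate}
\item A point $z\in E$ is drawn by the Euler scheme. With probability
$\dl q_{ij}$ the regime changes from $i$ to $j\ne i$. With probability
$\dl\,\Pi(d\rho)$ we take $z=x+q(t,x,u,\rho)$. Otherwise
$z=x+b\dl+\sqrt\dl\,\sigma\zeta$, where $\zeta$ is a vector of independent
fair signs.
\item A subgrid is chosen by a possibly random \emph{rule}, which may depend
on $(t,x,u,z)$.
\item The point $z$ is rounded at random to that subgrid, with the weights of
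multilinear interpolation.
\end{enumerate}
The rounding error has conditional mean zero and size $O(Mh)$. A diffusion
step therefore has mean $b\dl$, covariance $\sigma\sigma'\dl+O(M^2h^2)$ and
size $O(\sqrt\dl)$. If $M^2h^2/\dl\to0$, then \emph{every} rule satisfies
\eqref{lc}, as well as the usual moment conditions of \cite{KD}.

We shall use the classical convergence theorem for scalar equations in the
following form.

\begin{lem}\label{bs}
Write $\U=\U'\times\U''$, where either factor may be a point. Let $\ell$ and
$v$ be bounded and uniformly continuous, with
\[
\partial_tv+\min_{u'}\max_{u''}\{\Ll^uv+\ell\}\le0
\]
in the viscosity sense. Take a locally consistent chain whose transition
probabilities are continuous in $u$. For a fixed grid time $s$, define
\[
v^h(s,\cdot)=v(s,\cdot),\qquad
v^h(t,\cdot)=\min_{u'}\max_{u''}\{\dl\ell+P_t^uv^h(t+\dl,\cdot)\}.
\]
Then $v^h\le v+o(1)$, uniformly over the nodes with $t\le s$.
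\end{lem}

\begin{proof}
The scheme is monotone, stable and consistent. By \cite{BaSo}, its upper
relaxed limit is a bounded subsolution with terminal value $v(s,\cdot)$. The
comparison principle for Isaacs integro-differential equations \citep{JK,BI}
shows that this limit is at most $v$. Regime switches are treated as further
jumps of finite activity. This proves the bound on compact sets.

If the bound failed along points $x_h\to\infty$, we would translate the
coefficients, $\ell$ and $v$ by $x_h$. By (A) and the Arzel\`a--Ascoli
theorem, the translates converge locally uniformly along a subsequence. The
same argument for the limiting equation gives a contradiction.
\end{proof}

\section{Limits of the Numerical Approximation}\label{sec:lim}

\subsection{Characterization of the Limits}

Fix time steps for the interpolation chains with $\dl\to0$ and
$\dl/h^2\to\infty$. The second limit may be arbitrarily slow. Uniform
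convergence always refers to the supremum over all nodes.

\begin{thm}\label{main}
Assume {\rm(A)}, and let $V:[0,T]\times E\to\rr^N$ be bounded and uniformly
continuous. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $V\in\V(g)$.
\item[\rm(b)] For some locally consistent chain and some terminal payoffs
$g^h\to g$ uniformly, a subsequence of computed values converges uniformly
to $V$.
\item[\rm(c)] There are a locally consistent interpolation chain and terminal
payoffs $g^h\to g$ uniformly such that backward induction succeeds for all
small $h$, and every choice of computed values converges uniformly to $V$.
\end{itemize}
\end{thm}

The main part of the proof is the following construction.

\begin{prop}\label{build}
Assume {\rm(A)}. Let $V\in\V(g)$ and $0<\theta\le1$. There is an $M$ such
that, for all small $h$, one can choose a rule and a function $\hat g$ on
$S_h$ with $|\hat g-g|\le2\theta$ and the following property. Whenever
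$|g^h-\hat g|\le h$, backward induction succeeds and every computed value
satisfies $|V^h-V|\le3\theta$.
\end{prop}

\begin{proof}
The subgrid occupied by the chain will record a plan of play and the name of
the last player who departed from it.

\step1 \emph{Constants and labels.}
For any rule and any controls, over a time at most $s$ the mean square
displacement and the probability of a regime change are at most $Ks$. Since
$V$ is bounded and uniformly continuous, there is a modulus $\omega$ such that
the chain $\xi$ started from $(t,x)$ satisfies
\begin{equation}\label{mod}
\Big|\ex\Big[\sum_{t\le t''<t'}\dl f+V(t',\xi(t'))\Big]-V(t,x)\Big|
\le\omega(t'-t).
\end{equation}
The same bound holds if the last rounding is omitted.

Choose a power of two $B$ with $\omega(T/B)\le\theta/(8N)$, and put
\[
\beta=\frac{\theta}{24NB}.
\]
Then choose a power of two $J\ge B$ with $\omega(T/J)\le\beta$. Divide $[0,T]$
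into $B$ equal \emph{long periods} and into $J$ equal \emph{short periods}.
Let $\Lambda$ be a finite $\beta/(4J)$-net of the unit sphere of
$(\rr^N,|\cdot|_1)$.

A \emph{label} is a triple
\[
(k,c,\lambda)\in\{1,\dots,N\}\times\{0,\dots,B\}\times(\Lambda\cup\{*\}).
\]
Take $M$ so large that every label can be given its own subgrid. Under the
label $(k,c,\lambda)$, player $k$ owes the \emph{fine} $\theta(1+c/B)$ and the
other players owe nothing. Let $\hat g$ be $g$ minus the vector of fines. On
subgrids without a label, put $\hat g=g$.

\step2 \emph{Prescribed actions.}
On the subgrid of $(k,c,*)$, consider the chain that stays on this subgrid
until the end of the current long period. The players other than $k$ are
prescribed the min-max actions against $k$, for the running payoff $f^k$ and
the terminal payoff $V^k$. Player $k$ has no prescribed action. By (IR) and
Lemma~\ref{bs},
\begin{equation}\label{pun}
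\text{player $k$ obtains at most $V^k(t,x)+o(1)$ in this auxiliary problem.}
\end{equation}

On the subgrid of $(k,c,\lambda)$ with $\lambda\in\Lambda$, consider the chain
that stays on this subgrid until the end of the current short period. All
players are prescribed a Markov policy that is optimal for the running payoff
$\lambda\cdot f$ and the terminal payoff $\lambda\cdot V$.

Let $t$ be the start of a short period, and fix $k$, $c$ and $z\in E$. Round
$z$ to the subgrid of $(k,c,\lambda)$ and follow the prescribed policy for one
short period. Let $v_\lambda(z)\in\rr^N$ be the expected running payoff plus
the expected value of $V$ at the final, unrounded point. Apply Lemma~\ref{bs}
to $-\lambda\cdot V$, using (F). Rounding changes $V$ by $o(1)$, so uniformly
in $z$,
\[
\lambda\cdot v_\lambda(z)\ge\lambda\cdot V(t,z)-o(1),
\qquad |v_\lambda(z)-V(t,z)|\le1.
\]

Let $D$ be the distance from $V(t,z)$ to the convex hull of the
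$v_\lambda(z)$. If $D>0$, separation gives $\lambda'$ with $|\lambda'|_1=1$
such that $\lambda'\cdot(V(t,z)-v_\lambda(z))\ge D$ for all
$\lambda\in\Lambda$. Taking $\lambda$ nearest to $\lambda'$ yields
$D\le\beta/(4J)+o(1)$. The functions $v_\lambda$ are continuous. By a
partition of unity, for small $h$ there are probability weights
$\pi_\lambda(z)$, continuous in $z$, with
\begin{equation}\label{lot}
\Big|\sum_{\lambda\in\Lambda}\pi_\lambda(z)v_\lambda(z)-V(t,z)\Big|
\le\frac\beta J.
\end{equation}
These weights also depend on $(t,k,c)$. At $t=T$ we use arbitrary constant
weights.

\step3 \emph{The rule.}
Suppose the current label is $(k,c,\lambda)$. Draw a player $j$ uniformly at
random, independently of $z$. If $j$ had a prescribed action and did not use
it, change the label to
\[
(j,0,*)\quad\text{if }j\ne k,\qquad\qquad(k,c+1,*)\quad\text{if }j=k.
\]
Otherwise keep the label. After this, redraw the third entry from $\pi(z)$ in
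two cases: when the step ends a long period, and when it ends a short period
and the third entry is not $*$. Round $z$ to the subgrid of the resulting
label.

During the $n$th long period, call a label \emph{regular} if $c\le n-1$, or if
$c=n$ and $\lambda=*$. At time $T$ all labels are regular. Regular labels lead
only to regular labels, so the counter never exceeds $B$. A node without a
regular label is treated as if its label were $(1,0,*)$, with arbitrary
prescribed actions for the players other than $1$. No transition enters such a
node.

\step4 \emph{The equilibria.}
Let $W$ be the computed value plus the current vector of fines. We prove by
backward induction that each stage game has a pure equilibrium, that all
prescriptions are obeyed in every equilibrium, and that at regular nodes
\begin{align}
|W-V|&\le3\beta&&\text{if }\lambda\ne*,\label{w1}\\
W^k\le V^k+4\beta,\qquad|W-V|&\le\theta/(4N)&&\text{if }\lambda=*.\label{w2}
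\end{align}
At time $T$ we have $|W-V|\le h$. Assume the claims after time $t$, and
consider a node $(t,x)$ with label $(k,c,\lambda)$.

Let $j\ne k$. By \eqref{mod}, \eqref{w1} and \eqref{w2}, the stage payoff of
$j$ is within $\theta/(4N)+\omega(\dl)$ of $V^j(t,x)$ minus the expected fine
of $j$ at the next node. Whatever the others do, that fine is $0$ if $j$ obeys
and $\theta/N$ if $j$ does not. For small $h$, obedience is therefore strictly
dominant for $j$.

Now let all $j\ne k$ obey, and let $\varphi=\theta(1+c/B)$. If $\lambda\ne*$,
obedience gives player $k$ at least
\[
V^k(t,x)-\varphi-3\beta-\omega(\dl).
\]
Any other action gives at most
\[
V^k(t,x)-\varphi+4\beta+\omega(\dl)-\frac{\theta}{NB}.
\]
Since $\theta/(NB)=24\beta$, player $k$ obeys. If $\lambda=*$, the payoff of
$k$ is continuous on the compact set $\U_k$. It has a maximizer, and each
maximizer completes an equilibrium.

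It remains to prove the bounds at time $t$. If $\lambda\ne*$, everyone obeys
from $t$ on and the fines never change. The rest of the current short period
contributes at most $\beta$ to $|W-V|$, by \eqref{mod}. Each later short
period contributes at most $\beta/J$, by \eqref{lot}. The terminal payoff
contributes at most $h$. This proves \eqref{w1}.

If $\lambda=*$, the label stays fixed until the end of the long period, where
\eqref{w1} holds. Changing the subgrid in the last rounding changes $V$ by
$o(1)$. Thus \eqref{pun} gives $W^k\le V^k+3\beta+o(1)$, and \eqref{mod} gives
\[
|W-V|\le\theta/(8N)+3\beta\le\theta/(4N).
\]
This proves \eqref{w2} and completes the induction.

Fines are at most $2\theta$, and every node leads to regular nodes in one
step. Hence $|V^h-V|\le2\theta+\theta/(4N)+\omega(\dl)\le3\theta$ everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For (a)$\Rightarrow$(c), apply Proposition~\ref{build} with $g^h=\hat g$. Let
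$\theta=\theta(h)$ tend to zero so slowly that the proposition applies and
$M^2h^2/\dl\to0$. The implication (c)$\Rightarrow$(b) is immediate.

Assume (b). Then $V(T,\cdot)=g$. Let $V^k-\psi$ have a global minimum at
$(t_0,x_0)$ with $t_0<T$. By an arbitrarily small smooth change of $\psi$,
removed at the end, we may assume that the minimum is strict and is not
approached at infinity. Then $V^{h,k}-\psi$ attains its minimum at nodes
$(t_h,x_h)\to(t_0,x_0)$. Let $u^h$ be the equilibrium selected there. For
every profile $u=(u_k,u^h_{-k})$, the equilibrium property and minimality give
\[
\dl f^k(t_h,x_h,u)+P^u_{t_h}\psi(t_h+\dl,\cdot)(x_h)-\psi(t_h,x_h)\le0.
\]
Divide by $\dl$, use \eqref{lc}, and pass to a convergent subsequence of
$u^h_{-k}$. This proves (IR).

For (F), use maximum points of $\lambda\cdot V^h-\psi$. The vector $V^h$
equals \eqref{stage} at $u^h$, so at these points
\[
\dl\,\lambda\cdot f(t_h,x_h,u^h)+P^{u^h}_{t_h}\psi(t_h+\dl,\cdot)(x_h)
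-\psi(t_h,x_h)\ge0.
\]
The same passage to the limit proves (F).
\end{proof}

\subsection{One Sequence of Chains and Exact Payoffs}

In Theorem~\ref{main} the chain depends on $V$, and the terminal payoff is
perturbed. On a torus both features can be removed for generic data. Recall
that a set is \emph{residual} if it contains a countable intersection of dense
open sets.

\begin{thm}\label{generic}
Assume {\rm(A)} with $E=(\rr/\zz)^d\times\M$, and fix the dynamics and $f$.
There are a locally consistent sequence of interpolation chains and a residual
set $\mathcal G\subset C(E;\rr^N)$ with the following property. For
$g\in\mathcal G$, run backward induction with $g^h=g|_{S_h}$. Then the
continuous functions that are uniform limits of subsequences of computed
values are exactly the elements of $\V(g)$. Each of them is the limit along a
subsequence on which backward induction succeeds, whichever equilibria are
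selected.
\end{thm}

\begin{proof}
Every such limit lies in $\V(g)$ by Theorem~\ref{main}. For the converse we
may assume that $\bigcup_g\V(g)$ is nonempty. This set is separable in the
uniform norm. Let $(V_j)$ list a countable dense subset, with each element
repeated infinitely often.

Apply Proposition~\ref{build} to $V_j$ with $\theta=1/j$. Choose
$h_j\downarrow0$ so that it applies and $M_j^2h_j^2/\dl_j\le1/j$. This defines
the $j$th chain. Extend $\hat g_j$ to a continuous function within $2/j$ of
$V_j(T,\cdot)$.

Fix a countable base of open subsets $O$ of $C([0,T]\times E;\rr^N)$, and put
\[
G(O,n)=\bigcup_{j\ge n,\ V_j\in O}\{g:\|g-\hat g_j\|_\infty<h_j\}.
\]
These sets are open, so their boundaries are nowhere dense. Let $\mathcal G$
be the complement of the union of these boundaries.

Take $g\in\mathcal G$, $V\in\V(g)$, a basic set $O\ni V$ and an integer $n$.
Along a subsequence $V_j\to V$, and then $\hat g_j\to g$. Thus $g$ lies in the
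closure of $G(O,n)$, and therefore in $G(O,n)$ itself. So there is $j\ge n$
with $V_j\in O$ for which backward induction from $g$ succeeds and
$|V^{h_j}-V_j|\le3/j$. Let $O$ shrink to $V$ and let $n\to\infty$.
\end{proof}

\subsection{Size of the Limit Set}

For $N=1$, conditions (IR) and (F) say that $V$ solves the Bellman equation.
For a two-player zero-sum game, (F) with $\lambda=\pm(1,1)$ gives $V^2=-V^1$.
Under the Isaacs condition, (IR) then says that $V^1$ solves the Isaacs
equation. In these classical cases the limit is unique. In non-zero-sum games
the limit set can be infinite dimensional.

\begin{cor}
Assume {\rm(A)}, and let $V\in C_b^{1,2}$ solve \eqref{hji}. Suppose there is
$\alpha>0$ such that, at every $(t,x)$, each vector within $\alpha$ of
$-\partial_tV$ lies in the convex hull of $\{\Ll^uV+f:u\in\U\}$ and dominates
the min-max levels in {\rm(IR)}. Then $V+w$ has property {\rm(c)} of
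Theorem~\ref{main} for every $w$ with $w(T,\cdot)=0$ and sufficiently small
$C_b^{1,2}$ norm.
\end{cor}

\begin{proof}
The function $V$ satisfies (IR), and (F) for $|\lambda|_1=1$, with slack
$\alpha$. Adding $w$ changes the left sides by at most $K\|w\|_{C_b^{1,2}}$.
\end{proof}

\begin{rem}
Suppose that the players have no influence on the state, and that $f=f(u)$ is
a prisoner's dilemma. For every $g$, the set $\V(g)$ contains
$\ex_{t,x}g(X(T))+(T-t)v$ whenever $v$ is feasible and individually rational
for $f$. A locally consistent chain can thus compute permanent cooperation. In
the continuous game, players who observe only the state always defect.
\end{rem}

\section{Examples with the Upwind Chain}\label{sec:ex}

We now turn to the standard upwind chain, with exact payoffs. In this section
$1/h$ is an even integer, and $\dl=\dl(h)\le h^2/2$ is any fixed choice of
time steps dividing $T$. Put $\tau=\dl/h$. The index $n$ counts steps backward
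from $T$. A node $y\in h\zz$ is \emph{even} or \emph{odd} according to the
parity of $y/h$.

In both examples a tiny oscillation between even and odd nodes grows until the
players stop the drift at all even nodes. We first show that smooth data do
not create such oscillations on the relevant time scale. For a $1$-periodic
vector function, put
\[
\|F\|_h=\|F\|_\infty+h^{-1}\|F(\cdot+h)-F\|_\infty.
\]

\begin{lem}\label{back}
Let $\bar F_0$ be smooth and $1$-periodic, and let $\alpha>0$. Let the
operators $\HH=\HH_h$ be defined on $\{\|F-\bar F_0\|_h\le\alpha\}$. Suppose
that, on this set and uniformly in $h$,
\begin{itemize}
\item[\rm(i)] $\|\HH F-\HH G\|_\infty\le Kh^{-1}\|F-G\|_\infty$;
\item[\rm(ii)] for each $j$, $\HH$ is bounded and Lipschitz from bounded
subsets of $C^{j+1}$ into $C^j$.
\end{itemize}
Put $\bar F_{n+1}=\bar F_n+\dl\HH\bar F_n$. For every $L$ and all small $h$,
\[
\|\bar F_n-\bar F_0\|_h\le\sqrt h\qquad\text{whenever }n\tau\le L\log(1/h).
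\]
\end{lem}

\begin{proof}
Define $F_n^{(0)}=\bar F_0$ and
$F_n^{(i+1)}=\bar F_0+\dl\sum_{m<n}\HH F_m^{(i)}$. Since
$n\dl\le Lh\log(1/h)$, induction on $i$ using (ii) gives
\[
\|F_n^{(i)}-\bar F_0\|_{C^j}\le K_{ij}\,n\dl,\qquad
\|F_n^{(i+1)}-F_n^{(i)}\|_{C^j}\le K_{ij}(n\dl)^{i+1}.
\]
As long as the iterates remain in the domain, (i) and Gronwall's inequality
give
\[
\|\bar F_n-F_n^{(i)}\|_\infty\le K_{i0}(n\dl)^{i+1}h^{-KL}.
\]
For a large fixed $i$ this is at most $h^2$. Hence
$\|\bar F_n-\bar F_0\|_h=O(h\log(1/h))$, which also keeps the iterates in the
domain.
\end{proof}

\subsection{A Reinsurance Game}

Two insurers face independent compound Poisson claims $Y_1,Y_2$, each with
rate one and standard exponential sizes. Insurer $k$ retains the fraction
$a_k$ and pays for reinsurance at the rate $\frac94(1-a_k)$. Its premium
income is $\frac98+\frac94\e$, where $\e>0$ is small. Thus its surplus
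satisfies
\[
dX_k=c(a_k)\,dt-a_k\,dY_k,\qquad c(a)=\tfrac94(a-a_0),\qquad a_0=\tfrac12-\e.
\]
We require a nonnegative net premium rate, so $a_k\in[a_0,1]$.

Let $y=X_1-X_2$. The insurers maximize $\ex U_1(y(T))$ and $\ex U_2(-y(T))$,
where
\begin{equation}\label{ut}
U_1(y)=-e^{-\eta y}F^1(y),\qquad U_2(-y)=-e^{\eta y}F^2(y),\qquad\eta=\tfrac23.
\end{equation}
The pair $F=(F^1,F^2)$ belongs to
\[
\mathcal B=\{F\in C^r(\rr/\zz;\rr^2):\|F-1\|_{C^r}<\e^2\},\qquad r\ge2.
\]
For small $\e$ these utilities are increasing and strictly concave, and they
satisfy the Inada conditions. For $F\equiv1$ the constant retentions
$a_1=a_2=\frac12$ form a Nash equilibrium. Let $V^\circ(t,y)$ be the payoff
vector when both insurers use the lower retention $a_0$ throughout.

In the upwind chain, $X_k$ rises by $h$ with probability $\dl c(a_k)/h$. With
probability $\dl$ it falls by $C(a_k)$, the retained claim rounded to the
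nearest multiple of $h$. These four events are mutually exclusive. Otherwise
the chain stays in place.

\begin{thm}\label{ins}
Fix $T>0$ and an integer $r\ge2$, and let $\e$ be sufficiently small. For a
residual set of $F\in\mathcal B$ there is a sequence $h\to0$ along which every
stage game has a unique equilibrium and $V^h\to V^\circ$ locally uniformly.

For every $F\in\mathcal B$, the function $V^\circ$ does not solve \eqref{hji}.
Moreover, for $0<T-t\le\e^2$ it gives both insurers strictly more than any
Nash equilibrium in open-loop controls, that is, in retentions predictable
with respect to the claims.
\end{thm}

\begin{proof}
The constants $K$ and those in $O(\cdot)$ do not depend on $\e$, $F$ or $h$.
The mesh $h$ is taken small after $\e$ and $F$ are fixed. We write $l$ for the
rival of $k$.

\step1 \emph{The stage game.}
Write the computed values as $-e^{-\eta y}F_n^1(y)$ and $-e^{\eta y}F_n^2(y)$.
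Then $F_{n+1}=F_n+\dl\HH F_n$, where
\begin{gather*}
\HH^1F=c(a_1)D_+F^1+J_-(a_1)F^1+c(a_2)D_-F^1+J_+(a_2)F^1-2F^1,\\
D_\pm G(y)=\frac{e^{\mp\eta h}G(y\pm h)-G(y)}h,\qquad
J_\pm(a)G(y)=\ex\big[e^{\mp\eta C(a)}G(y\pm C(a))\big].
\end{gather*}
The action $a_1$ minimizes the sum of the first two terms. The formulas for
insurer $2$ are obtained by reflecting $y$.

The retained claim has density $a^{-1}e^{-z/a}$. Hence $J_\pm(a)G$ is smooth
in $a$, with each derivative bounded by a multiple of $\|G\|_\infty$. Define
the slopes
\[
s_\pm^1=\frac{F^1(y\pm h)-F^1(y)}h,\qquad
s_\pm^2=\frac{F^2(y\mp h)-F^2(y)}h.
\]
Put $\Phi(a)=(1-\eta a)^{-1}$ and $\gamma(a)=\Phi(a)+\Phi(-a)-2$. If
$\|F-1\|_\infty=O(\e^2)$ and the slopes are $O(1)$, then
\begin{equation}\label{H}
\HH^kF=\big[c(a_k)(s_+^k-\eta)+\Phi(a_k)\big]
+\big[c(a_l)(s_-^k+\eta)+\Phi(-a_l)\big]-2+O(\e^2).
\end{equation}
This expansion holds for arbitrary actions, together with two derivatives in
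the actions. Each insurer therefore minimizes a strictly convex function that
does not involve the rival's action. The stage equilibrium is unique.

We have $\Phi'(\frac12)=\frac94\eta=\frac32$, $\Phi''(\frac12)=3$ and
$\Phi'(-\frac12)=\frac38$. If all slopes are at most $4\e$ in absolute value,
it follows that
\begin{equation}\label{small}
\begin{aligned}
a_k&=\tfrac12-\min(\tfrac34s_+^k,\e)+O(\e^2),\\
\HH^kF&=\gamma(\tfrac12)-\chi\min(s_+^l,\tfrac43\e)+O(\e^2),
\qquad\chi=\tfrac{27}{32}.
\end{aligned}
\end{equation}

If all slopes are at most $\e$ in absolute value, the minimizers are interior.
By the implicit function theorem, $\HH F(y)$ is then a smooth function of the
four slopes at $y$. This function and its derivatives are bounded, and their
remaining dependence on $F$ is Lipschitz in the supremum norm. Differentiating
the first-order condition in $y$ gives hypothesis (ii) of Lemma~\ref{back}.
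That lemma therefore applies to every smooth $\bar F_0\in\mathcal B$. Fix such
an $\bar F_0$, with iterates $\bar F_n$.

\step2 \emph{Growth of a small oscillation.}
Let $F_n$ be a second solution, and put $d_n=(F_n-\bar F_n)/h$. Suppose that
$\|d_n\|_\infty\le\e/3$ and $n\tau=O(\log(1/h))$. Taylor's formula in the
slopes and Lemma~\ref{back} give
\begin{equation}\label{lin}
\begin{aligned}
\frac{d_{n+1}^1(y)-d_n^1(y)}\tau={}&c_1\,[d_n^1(y+h)-d_n^1(y)]
+c_2\,[d_n^1(y-h)-d_n^1(y)]\\
&+\chi_1\,[d_n^2(y)-d_n^2(y-h)]+R,
\end{aligned}
\end{equation}
and the reflected formula for $d^2$. The coefficients $c_k(y)=O(\e)$ and
$\chi_k(y)=\chi+O(\e^2)$ are smooth functions determined by $\bar F_0$. If
$|d_n|_y$ is the maximum of $|d_n|$ over $y$ and $y\pm h$, then
\[
|R|\le K(\sqrt h+|d_n|_y)|d_n|_y+Kh\|d_n\|_\infty.
\]

With coefficients frozen at $y$, the linear part of \eqref{lin} has the
alternating eigenfunction with amplitude vector $v(y)$ and eigenvalue
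$\mu(y)$, where
\[
v^k=\sqrt{\chi_k/\chi}=1+O(\e^2),\qquad
\mu=2\sqrt{\chi_1\chi_2}-2(c_1+c_2)=2\chi+O(\e).
\]
We choose the initial amplitude so that it reaches $\e/4$ at all points at the
same time. Put
\[
n_0=\Big\lceil\frac{r\log(1/h)}{2\chi\tau}\Big\rceil,\qquad
A_n(y)=\frac\e4(1+\tau\mu(y))^{n-n_0},\qquad
z_n(y)=-\cos(\pi y/h)A_n(y)v(y),
\]
and take $F_0=\bar F_0+hz_0$. Then $A_0\le h^{r-K\e}$. For small $h$, each
differentiation of $z_0$ costs at most a factor $K/h$. Thus
\begin{equation}\label{seed}
\|F_0-\bar F_0\|_{C^r}\le Kh^{1-K\e}\longrightarrow0.
\end{equation}

For $n\le n_0$ and small $\e$, we have $\max A_n/\min A_n\le h^{-1/4}$. The
values of $A_n$, and those of $v^k$, at neighbouring nodes have ratio
$1+o(\sqrt h)$. Let
\[
\rho_n=\max_y|d_n(y)-z_n(y)|/A_n(y).
\]
As long as $\rho_n\le\frac14$, we have $\|d_n\|_\infty\le\e/3$ and \eqref{lin}
applies. The absolute values of its coefficients add up to $2\chi+O(\e)$,
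while $A_n$ grows at the rate $2\chi+O(\e)$. Therefore
\[
\rho_0=0,\qquad
\rho_{n+1}\le(1+K\e\tau)\rho_n+K\tau(\sqrt h+\max A_n).
\]
Since $\max A_n\le\e e^{-\chi(n_0-n)\tau}$, summation gives
\[
\rho_n\le Kh^{1/2-K\e}\log(1/h)+K\e\le K\e.
\]
The condition $\rho_n\le\frac14$ thus persists up to $n_0$. At that step all
slopes equal $\e/2+O(\e^2)$ at even nodes and $-\e/2+O(\e^2)$ at odd nodes.

Now define
\[
m_{n_0}=\e/2,\qquad
m_{n+1}=m_n+\tau\chi\big(m_n+\min(m_n,\tfrac43\e)\big).
\]
Let $n_1$ be the first index with $m_{n_1}\ge3\e$. Then $(n_1-n_0)\tau\le K$.
By \eqref{small} and Gronwall's inequality, up to $n_1$ the slopes are
$m_n+O(\e^2)$ at even nodes and $-m_n+O(\e^2)$ at odd nodes. Also
$n_1\dl\to0$, and $F_n=\bar F_0+o(1)$ for $n\le n_1$.

\step3 \emph{The pattern persists.}
For $n\ge n_1$ put $G_n=(1+\dl\gamma(a_0))^{n_1-n}F_n$. Since $\HH$ is
positively homogeneous,
\[
G_{n+1}=G_n+\dl'(\HH G_n-\gamma(a_0)G_n),\qquad
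\dl'=\dl/(1+\dl\gamma(a_0)).
\]
At an odd node define the gap
\[
\Delta_n^k(y)=\frac{G_n^k(y)-\frac12G_n^k(y+h)-\frac12G_n^k(y-h)}h.
\]
We claim that, for suitable $K_1,K_2$ and all $n\ge n_1$ with $n\dl\le T$,
\begin{equation}\label{inv}
\|G_n-1\|_\infty\le K_1\e^2,\qquad
\max_{y\ \rm even}|G_n(y+2h)-G_n(y)|\le K_1\e^2h,\qquad
2\e\le\Delta_n^k\le K_2.
\end{equation}
Step 2 gives this at $n_1$. Assume it up to $n$.

At an even node the slopes are at least $2\e-O(\e^2)$. The derivative of the
first bracket in \eqref{H} at $a_0$ is $\frac94s_+^k-3\e+O(\e^2)>0$. Both
insurers therefore choose $a_0$, the drift vanishes, and
\begin{equation}\label{even}
\HH G_n=\Ll_hG_n\quad\text{at even nodes}.
\end{equation}
Here $\Ll_h=J_-(a_0)+J_+(a_0)-2$ in the first component, and its reflection in
the second.

The operator $\Ll_h$ is uniformly bounded, and $\Ll_h1=\gamma(a_0)+O(h)$. The
value at an odd node is within $K_2h$ of the average of its neighbours.
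Gronwall's inequality thus gives the first bound in \eqref{inv}, with a
constant depending only on $T$. Shifting the kernel of $J_\pm(a_0)$ by $2h$
changes it by $O(h)$ in total variation. Hence
\[
|J_\pm(a_0)G(y+2h)-J_\pm(a_0)G(y)|\le Kh\|G-1\|_\infty.
\]
A second use of Gronwall's inequality gives the second bound. For small $h$,
the resulting $K_1$ does not depend on $K_2$.

At an odd node the slopes are $-\Delta_n^k+O(\e^2)$. By \eqref{H}, both
retentions are at least $\frac12$. Moreover
\[
\Delta_{n+1}^k=\Delta_n^k+\frac{\dl'}h\big(\Xi+O(\e^2)\big),
\]
where
\begin{align*}
\Xi={}&\min_a\big[\Phi(a)-\Phi(a_0)-c(a)(\eta+\Delta_n^k)\big]\\
&+\big[\Phi(-a_l)-\Phi(-a_0)+c(a_l)(\eta-\Delta_n^k)\big].
\end{align*}
Suppose $\Delta_n^k\le3\e$. The minimum is at least $-K\e^2$, by strong
convexity. Since $\Phi'(-a)\le\frac23$, the second bracket is at least
\[
(\tfrac56-K\e)(a_l-a_0)\ge\e/2.
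\]
So the gap increases. If instead $\Delta_n^k\ge K_2-1$ and $K_2$ is large,
taking $a=1$ shows that $\Xi\le-1$, so the gap decreases. One step changes the
gap by $O(\tau)$, which is less than $\e$. This proves \eqref{inv}.

\step4 \emph{The limit.}
Let $F^\circ(s)$ be the factor of $V^\circ(T-s,\cdot)$ as in \eqref{ut}, for
the terminal data $\bar F_0$. It is smooth, and
$\partial_sF^\circ=\Ll_hF^\circ+O(h)$. Use \eqref{even} at even nodes and
\eqref{inv} at odd nodes. Gronwall's inequality gives
\[
\max_{n\dl\le T}\|F_n-F^\circ(n\dl)\|_\infty\longrightarrow0.
\]
By \eqref{seed}, the same holds when $F^\circ$ is formed from $F_0$.

Let $\mathcal B_j$ be the set of data in $\mathcal B$ for which, for some
$h<1/j$, this error is less than $1/j$ and every stage objective has a
strictly positive second derivative. For fixed $h$ there are finitely many
nodes modulo one and finitely many steps. Hence $\mathcal B_j$ is open. It is
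dense by \eqref{seed} and the density of smooth functions. The required
residual set is $\bigcap_j\mathcal B_j$.

\step5 \emph{Comparison with equilibria.}
For every $F\in\mathcal B$ we have
$F^\circ(s)=e^{s\gamma(a_0)}(1+O(\e^2))$ in $C^1$. The maximizers in
\eqref{hji} for $V^\circ$ are therefore $\frac12+O(\e^2)$. The system would
require $F^\circ$ to grow at the rate $\gamma(\frac12)+O(\e^2)$. Its actual
rate is $\gamma(a_0)+O(\e^2)$, and
\begin{equation}\label{gap}
\gamma(\tfrac12)-\gamma(a_0)=\tfrac98\e+O(\e^2).
\end{equation}
So $V^\circ$ does not solve \eqref{hji}.

Finally, let $0<T-t\le\e^2$. Under any controls,
\[
\ex[U_1'(y(T))\mid\mathcal F_s]=\eta e^{-\eta y(s)}(1+O(\e^2)),
\qquad t\le s\le T.
\]
By the compensation formula, the derivative of insurer $1$'s payoff in a
bounded predictable direction $\alpha$ is
\[
\eta\,\ex\int_t^T\alpha(s)e^{-\eta y(s)}
\Big[\tfrac94-(1-\eta a_1(s))^{-2}+O(\e^2)\Big]ds.
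\]
Every open-loop best response thus satisfies $a_1=\frac12+O(\e^2)$, and the
same holds for $a_2$. By Dynkin's formula, an equilibrium payoff equals the
initial utility times $1+(T-t)(\gamma(\frac12)+O(\e^2))$. For $V^\circ$ the
same formula holds with $\gamma(a_0)$. The utilities are negative, so
\eqref{gap} completes the proof.
\end{proof}

\subsection{A Game with a Unique Equilibrium}

The next example shows that the failure does not require any difficulty in the
continuous game. Let
\[
dX_1=dX_2=(u_1+u_2)\,dt+dW,\qquad u_k\in[0,2],\qquad
f^k=u_k-\tfrac12u_k^2-6u_l.
\]
Both players receive the terminal payoff $g(X_1-X_2)$, where
$g\in C^\infty(\rr/\zz)$. Since $y=X_1-X_2$ is constant, \eqref{hji} has the
smooth solution
\[
V^k=g(y)-\tfrac{11}2(T-t),\qquad u_1^*=u_2^*=1.
\]

In open-loop controls, $u_k=1$ is strictly dominant. This is also the only
equilibrium when the controls are functionals of the state path, in the weak
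formulation. Indeed, let $Z^k$ be the Brownian integrand of player $k$'s
equilibrium value process. Optimality makes $u_k$ the projection of $1+Z^k$
onto $[0,2]$. The difference between the value processes and $V$ then solves a
backward equation with zero terminal value and a driver bounded by $K|Z|$. The
usual energy estimate gives $Z=0$.

The upwind chain of \cite{KD} moves by each of $\pm h(1,1)$ with probability
$\dl/(2h^2)$. It moves by each of $h(1,0)$ and $h(0,1)$ with probability
$\dl(u_1+u_2)/h$. Otherwise it stays in place. We take $h\le1/8$.

\begin{thm}\label{toy}
For this chain every stage game has a unique equilibrium. For a residual set
of $g\in C^\infty(\rr/\zz)$, the computed values converge uniformly, along a
sequence $h\to0$, to $g(y)$. This is the payoff of $u_1=u_2=0$, which
maximizes the sum of the payoffs. It exceeds the equilibrium value by
$\frac{11}2(T-t)$.
\end{thm}

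\begin{proof}
By induction, both players have the same value $v_n(y)$. Put
\[
Dv(y)=v(y+h)+v(y-h)-2v(y),\qquad s_n=Dv_n/h.
\]
The projection of $1+s_n$ onto $[0,2]$ is a strictly dominant action. Hence
\[
v_{n+1}=v_n+\dl H(s_n),\qquad s_{n+1}=s_n+\tau DH(s_n),
\]
where
\[
H(s)=\begin{cases}
0,&s\le-1,\\
-\frac{11}2-4s+\frac32s^2,&|s|\le1,\\
4s-12,&s\ge1.
\end{cases}
\]

Fix a smooth $\bar g$ and an integer $r\ge1$. By Lemma~\ref{back}, the
corresponding solution satisfies $|\bar s_n|\le K\sqrt h$ for
$n\tau=O(\log(1/h))$. Take $g=\bar g+\frac14h^{r+1}\cos(\pi y/h)$, which tends
to $\bar g$ in $C^r$.

The recursion for $s$ has the exact solution $c_n(y)=-(-1)^{y/h}m_n$, where
\[
m_0=h^r,\qquad m_{n+1}=m_n+2\tau\big(H(-m_n)-H(m_n)\big).
\]
The ratio $m_{n+1}/m_n$ equals $1+16\tau$ if $m_n\le1$, and is at least
$1+4\tau$ if $m_n\le2$. Let $n_0$ be the first index with $m_{n_0}\ge2$. Then
$n_0\tau=O(\log(1/h))$ and $\sum_{n<n_0}\tau m_n\le K$.

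Put $\rho_n=\|s_n-\bar s_n-c_n\|_\infty/m_n$, so that $\rho_0=0$. We have
$\|D\|=4$, $|H'(s)|\le4+3|s|$, and
\[
|H(\bar s_n+c_n)-H(\bar s_n)-H(c_n)+H(0)|\le K\sqrt h\,m_n.
\]
As long as $\rho_n\le1$ and $n<n_0$, these bounds give
\[
\rho_{n+1}\le\big(1+K\tau(m_n+\sqrt h)\big)\rho_n+K\tau\sqrt h.
\]
Thus $\rho_n\to0$ uniformly for $n\le n_0$. At step $n_0$ we therefore have
\begin{equation}\label{trap}
s_n\le-1\ \text{ at even nodes},\qquad s_n\le3\ \text{ at all nodes}.
\end{equation}

For $s\le3$ we have $-7(3-s)\le H(s)\le0$. Under \eqref{trap} it follows that
$s_{n+1}\le s_n-2\tau H(s_n)$. Since $14\tau\le1$, condition \eqref{trap}
persists for all $n\ge n_0$.

From then on, $v_n$ is constant in $n$ at even nodes. At odd nodes it is
nonincreasing, and it is at least the average of its neighbours minus $3h/2$.
Since $n_0\dl\to0$, we obtain $\sup_n\|v_n-g\|_\infty\to0$.

The set of $g$ for which this error is less than $1/j$ for some $h<1/j$ is
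open. It is dense in $C^\infty$ because $\bar g$ and $r$ were arbitrary.
Intersecting over $j$ proves the theorem.
\end{proof}

\section{Concluding Remarks}\label{sec:rem}

Under (A), local consistency and uniform approximation of the terminal payoff
impose exactly (IR) and (F) on a uniformly continuous limit of backward
induction. These conditions determine the limit in control problems and in
zero-sum games under the Isaacs condition. In non-zero-sum games they can
leave infinitely many possibilities. A general proof of convergence to a
solution of the HJI system must therefore use some further property of the
chain.

In particular, the argument from local consistency in Theorem~4.5 of
\cite{BCJY} is not sufficient. Theorem~\ref{ins} is not a literal
counterexample to the formulas printed there. It uses utilities of exponential
growth and a lower bound on the retention. It also applies upwinding to the
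individual surpluses, whereas that paper discretizes the relative surpluses.

The results of Section~\ref{sec:ex} concern subsequences of grids and residual
sets of data. We have not determined all limits of the upwind chain, nor the
possible discontinuous limits of general chains.

\end{document}
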